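# What Determines the Generalization Gap in Visual Reinforcement Learning: A Closed-Loop Contraction Principle and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A visual reinforcement learning (RL) agent is trained on finitely many scenes and tested on new ones. Existing bounds on its generalization gap assume smooth dynamics, count parameters, and can be exponential in the horizon $T$. We remove all three restrictions for policies with Gaussian action noise of scale $\sigma$. For arbitrary dynamics, the gap is at most $\sqrt T/\sigma$ times the ordinary Rademacher complexity of the policy network, up to logarithms. We then determine the role of the representation distance between clean and distracted images. A small distance multiplies the capacity term, and it also yields a bound that ignores the network's capacity on clean images. Matching lower bounds identify the worst-case gap, up to logarithms and one constant in an exponent. For high-capacity networks, generalization undergoes a sharp transition at an explicit representation distance.

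## 1. Introduction

Agents that act from images often fail when the background or the colors change. Practitioners respond by training on more scenes, regularizing the network, and making the encoder insensitive to distractors (Tobin et al., 2017; Hansen & Wang, 2021; Yuan et al., 2022). A theory of generalization should say how much each measure achieves.

Lyu, Wan, Li and Lu (2024), building on Wang et al. (2019), proved a bound with a term linear in the representation distance $\varrho$, and concluded that $\varrho$ is the decisive factor. Three difficulties remain. Their statistical term needs Lipschitz dynamics, grows with the number of parameters, and can be exponential in $T$. Their distractor term compares rewards along one common state sequence, although a distracted agent visits different states. Finally, an upper bound alone cannot show which factors matter.

We study the full closed loop, with $n$ training environments and no assumption on their dynamics. The agent plays $h(x)$ plus Gaussian noise, where $h$ belongs to a class $\mathcal H$. The obstacle is that each $h$ produces its own distribution of images. We overcome it with a recursive description of policies, which gives a contraction principle (Theorem 1):

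$$\mathrm{Gap}_n\ \lesssim\ \frac{\sqrt T}{\sigma}\,\mathrm{Rad}_n(\mathcal H)+\frac1n .$$

Logarithmic factors are hidden here and in the next display.

We then consider environments that differ only in their distractors. Write $\kappa=\sqrt{nT}\,\mathrm{Rad}_n/\sigma$ for the capacity of the network on clean images. Write $\eta=\sqrt T L\varrho/\sigma$, where $L$ is the Lipschitz constant of the policy head. Suppose that the response to distractors is no more complex than that of a linear head on a frozen encoder. Theorems 2–4 show that the worst-case gap is

$$\min\{1,\eta\}\cdot\min\left\{1,\ \sqrt{\frac{\min\{1+\kappa^2,\ Te^{\Theta(\eta^2)}\}}{n}}\right\}.$$

The lower bound reveals a form of overfitting that requires feedback. A nearly invariant encoder leaks the identity of the background into the physical state, and the policy reads it there. For large networks this becomes possible at $\varrho\approx(\sigma/L)\sqrt{2\log n/T}$, and the constant $2$ is sharp (Corollary 2).

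## 2. Related Work

**Generalization in RL.** Kearns, Mansour and Ng (1999) proved uniform convergence for finitely many actions, with sample size proportional to $T$ times a combinatorial dimension. Ng and Jordan (2000) showed that it can fail for continuous actions. Wang et al. (2019) control the Rademacher complexity of returns through Lipschitz assumptions. They point out that this complexity is hard to control in general MDPs, and that their bound does not explain overparameterized policies. Theorem 1 addresses both points. PAC-Bayes bounds (Majumdar, Farid & Sonar, 2021) and information-theoretic bounds (Bertrán et al., 2020) concern a distribution over policies or a training algorithm.

**Distractors and noise.** Slaoui et al. (2019) bound the variation of a fixed policy's return across visual randomizations. Kumar, Levine and Feizi (2022) show that Gaussian smoothing controls adaptive perturbations through their total squared size, and Lemma 4 uses the same idea. Theorem 3 adapts the truncation used in soft covering (Wyner, 1975; Han & Verdú, 1993) so that it holds uniformly over policies.

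**Contraction and composition.** The contraction inequalities of Ledoux and Talagrand (1991), Maurer (2016), and Foster and Rakhlin (2019) require inputs fixed in advance. Sequential complexities (Rakhlin, Sridharan & Tewari, 2015) allow adaptive inputs, but fail to vanish even for thresholds. Fathollah Pour and Ashtiani (2022) cover noisy compositions layer by layer in total variation.

The closest recent results concern autoregressive learning (Joshi et al., 2025; Hanneke, Mehalel & Moran, 2026). For stochastic binary generators, Doron-Arad, Mehalel and Mossel (2026) bound the end-to-end sample complexity at KL accuracy $\epsilon$ by $O(T/\epsilon)$ times one plus the one-step sample complexity at accuracy $c\epsilon/T$. Such single-scale comparisons pay both a factor $T$ and a finer scale. For the unit ball of a Hilbert space they need at least order $T^2$ samples. Theorem 1 uses all scales and needs order $T$ environments, up to logarithms.

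## 3. Preliminaries

**Reinforcement Learning.** An environment specifies, for $t\le T$, the law of the observation $x_t\in\mathcal X$ given all earlier observations and actions. It also specifies a return $R\in[0,1]$, which is a function of the trajectory. This includes every partially observed MDP with bounded rewards: take $R$ to be the conditional mean of the normalized return.

A policy is a function $h:\mathcal X\to[-b,b]$ from a class $\mathcal H$. It plays
$$a_t=h(x_t)+\sigma z_t,$$
where the $z_t$ are independent standard Gaussians. Its value is $J(h)=\mathbb E_hR$. Vector and discrete actions are treated in Sections 6.1 and 7.

**Generalization Gap.** Draw $n\ge2$ environments independently from some distribution, and let $J_1,\dots,J_n$ be their values. They may be game levels, or seeds of a reparameterized simulator. Define
$$\mathrm{Gap}_n=\mathbb E\sup_{h\in\mathcal H}\Big[\frac1n\sum_{i=1}^nJ_i(h)-\mathbb EJ_1(h)\Big].$$
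Replacing $R$ by $1-R$ reverses the sign, so all our upper bounds hold in both directions. With independent uniform signs $\varepsilon_i$, the Rademacher complexity of a class $\mathcal G$ is
$$\mathrm{Rad}_n(\mathcal G)=\sup_{u_1,\dots,u_n}\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\varepsilon_ig(u_i).$$

**Visual RL Setting.** A clean environment has observations in $\mathcal X_0\subseteq\mathcal X$ and value $J_0$. A distractor is a map $f:\mathcal X_0\to\mathcal X$. Under $f$ the agent plays $h(f(x_t))+\sigma z_t$, and these actions drive the dynamics. We call the resulting value $J_f(h)$. Observations may include the time, so videos are allowed.

Let $\mathcal H_0$ be the restriction of $\mathcal H$ to $\mathcal X_0$. The *policy deviation* is
$$D_h(f,x)=h(f(x))-h(x),$$
and $\mathcal D=\{D_h:h\in\mathcal H\}$. We also use its complexity at a single state,
$$\mathrm{Rad}^\circ_n(\mathcal D)=\sup_x\mathrm{Rad}_n\big(\{D_h(\cdot,x):h\in\mathcal H\}\big)\le\mathrm{Rad}_n(\mathcal D).$$

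Throughout, $C$ denotes a universal constant that may change between occurrences, and $\ell=\log(3nT(1+b/\sigma))$. We adopt the usual measurability conventions, which hold for countable $\mathcal H$.

## 4. Describing a Policy in Closed Loop

We want to approximate the trajectory law of every $h$ by that of a policy from a short list. We first approximate $h$ under a fixed input distribution. The comparison of complexities in this lemma is standard (Srebro, Sridharan & Tewari, 2010).

**Lemma 1 (Covering outside a small set).** *Let $\mathcal G$ take values in $[-B,B]$. Let $\nu$ be a probability measure, $\delta\in(0,1)$, and $\alpha>8\,\mathrm{Rad}_n(\mathcal G)$. There is a set $\mathcal G'\subseteq\mathcal G$ with*
$$\log|\mathcal G'|\le Cn\,\frac{\mathrm{Rad}_n(\mathcal G)^2}{\alpha^2}\,\log^2\frac{3n(1+B/\alpha)}{\delta}$$
*such that every $g\in\mathcal G$ has some $g'\in\mathcal G'$ with $\nu(|g-g'|>\alpha)\le\delta$.*

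*Proof.* Let $d$ be the fat-shattering dimension of $\mathcal G$ at margin $\alpha/8$. If $d=0$, one function suffices. We have $d<n$, since otherwise $\mathrm{Rad}_n(\mathcal G)\ge\alpha/8$. Repeat each of $d$ shattered points $\lfloor n/d\rfloor$ times. Khintchine's inequality gives $\mathrm{Rad}_n(\mathcal G)\ge(\alpha/8)\sqrt{d/(4n)}$, so $d\le256\,n\,\mathrm{Rad}_n(\mathcal G)^2/\alpha^2$.

We use the covering theorem of Alon et al. (1997); see Anthony and Bartlett (1999, Theorem 12.8). It implies that if $M$ members of $\mathcal G$ are pairwise more than $\alpha$ apart in the maximum norm on $m\ge d$ points, then
$$\log M\le Cd\log^2\big(3m(1+B/\alpha)\big).$$

Suppose that $M$ functions satisfy $\nu(|g-g'|>\alpha)>\delta$ pairwise. By a union bound, $m=d+\lceil2\delta^{-1}\log M\rceil$ samples from $\nu$ separate all pairs with positive probability. With $\Lambda=\log(3n(1+B/\alpha)/\delta)$, we get
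$$\log M\le Cd\,\big(\Lambda+\log(1+\log M)\big)^2 .$$
Since $d<n$, this implies $\log M\le Cd\Lambda^2$. A maximal such family is the required set. ∎

For probability measures, write $P\preceq_{K,\delta}Q$ if $P(E)\le KQ(E)+\delta$ for every event $E$. This is the relation used in approximate differential privacy (Dwork & Roth, 2014). It is preserved when the same kernel is applied to both sides. Moreover,
$$P\preceq_{K,\delta}Q\ \text{ and }\ Q\preceq_{K',\delta'}Q'\quad\Longrightarrow\quad P\preceq_{KK',\,\delta+K\delta'}Q'.\tag{1}$$

Let $I$ be a block of consecutive steps, and let $\mu$ be any law of the history before $I$. Write $\mu P_h^I$ for the law of the history after running $h$ through $I$. Fix $\omega\in(0,1/e]$, and for $\beta\in(0,1]$ put
$$\alpha(I,\beta)=\frac{\beta\sigma}{\sqrt{8|I|\log(1/\omega)}} .$$

**Lemma 2 (Trajectory deviation).** *Suppose that, under $\mu P_h^I$, with probability at least $1-p$ we have $|h(x_t)-g(x_t)|\le\alpha(I,\beta)$ for all $t\in I$. Then $\mu P_h^I\preceq_{e^\beta,\,p+\omega}\mu P_g^I$.*

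*Proof.* Let $d_t=(h(x_t)-g(x_t))/\sigma$. The environment's kernels cancel, so the log-likelihood ratio is $\sum_{t\in I}(d_tz_t+d_t^2/2)$.

Replace $d_t$ by zero whenever $|d_t|>\alpha(I,\beta)/\sigma$. This changes the sum with probability at most $p$. After the replacement,
$$\sum_td_t^2\le v:=\frac{\beta^2}{8\log(1/\omega)}\le\beta .$$
Each $d_t$ is determined before $z_t$ is drawn, so $\sum_td_tz_t>\beta/2$ has probability at most $e^{-\beta^2/(8v)}=\omega$. Hence the likelihood ratio exceeds $e^\beta$ with probability at most $p+\omega$. ∎

Lemma 2 needs accuracy under the law of $h$ itself, which is the law we are trying to describe. The key observation is that it suffices to know this law up to a constant factor. We obtain such an approximation by treating the two halves of a block separately. We then refit on the whole block, which resets the factor and prevents it from compounding.

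> **Algorithm 1.** $\mathrm{Describe}(h,I,\mu,\beta)$, for $|I|$ a power of two.
>
> 1. If $|I|=1$, let $Q$ be $\mu$ extended by the next observation.
> 2. Otherwise split $I$ into halves $I_1,I_2$ and set
>    - $g_1=\mathrm{Describe}(h,I_1,\mu,1)$ and $\mu'=\mu P_{g_1}^{I_1}$;
>    - $g_2=\mathrm{Describe}(h,I_2,\mu',1)$ and $Q=\mu'P_{g_2}^{I_2}$.
> 3. Let $\nu$ be the average over $t\in I$ of the law of $x_t$ under $Q$.
> 4. Take the cover of $\mathcal H$ from Lemma 1 for $\nu$, $\alpha=\alpha(I,\beta)$ and $\delta=\omega/|I|$.
> 5. Return a member $g$ of this cover with $\nu(|h-g|>\alpha)\le\delta$.

We fix one cover for each triple $(\nu,\alpha,\delta)$. The cover used in a call then depends on $h$ only through the outputs of earlier calls.

**Lemma 3 (Accuracy of the description).** *Let $|I|=2^k$ and $\alpha(I,\beta)>8\,\mathrm{Rad}_n(\mathcal H)$. The output $g$ satisfies*
$$\mu P_h^I\preceq_{e^\beta,\,\omega_k}\mu P_g^I,\qquad\omega_k=(5\cdot4^k-3)\,\omega .$$

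*Proof.* Recursive calls use larger values of $\alpha$, so Lemma 1 always applies. Let $E$ be the event that $|h(x_t)-g(x_t)|>\alpha(I,\beta)$ for some $t\in I$. Step 5 gives $Q(E)\le\omega$.

We use induction on $k$, for all $\mu$ and $\beta$ at once. If $k=0$, the observation has the same law under $Q$ and $\mu P_h^I$. Lemma 2 then gives the claim with $\omega_0=2\omega$.

For $k\ge1$, the induction hypothesis gives
$$\mu P_h^I\preceq_{e,\,\omega_{k-1}}\mu'P_h^{I_2}\preceq_{e,\,\omega_{k-1}}Q .$$
By (1), $\mu P_h^I(E)\le e^2\omega+(1+e)\omega_{k-1}$. Lemma 2 gives the claim, because
$$(e^2+1)\omega+(1+e)\omega_{k-1}\le9\omega+4\omega_{k-1}=\omega_k.\qquad∎$$

## 5. Theoretical Analysis of the Generalization Gap

The results on distractors use one assumption.

**Assumption 1.** *For all $h,f,x$, we have $|D_h(f,x)|\le L\varrho$.*

It holds when $h=\pi\circ\phi$, the head $\pi$ is $L$-Lipschitz, and the encoder satisfies $\|\phi(f(x))-\phi(x)\|\le\varrho$. Both $\pi$ and $\phi$ may be learned. We write
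$$\eta=\frac{\sqrt T\,L\varrho}{\sigma}>0,\qquad\bar\eta=\min\{1,\eta\}.$$

Our first theorem does not need this assumption.

**Theorem 1 (Closed-loop contraction).** *For any $n$ environments of horizon $T$,*
$$\mathbb E_\varepsilon\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\varepsilon_iJ_i(h)\le C\ell^3\,\frac{\sqrt T}{\sigma}\,\mathrm{Rad}_n(\mathcal H)+\frac Cn .$$
*The same bound holds for $\mathrm{Gap}_n$ under any distribution of environments.*

*Proof.* Pad the horizon with irrelevant steps to a power of two $T'<2T$. Combine the $n$ environments into one whose initial history is a uniform index $i$. Put
$$r=\frac{\sqrt T}{\sigma}\mathrm{Rad}_n(\mathcal H),\qquad\omega=\frac1{20n^2T^2},\qquad\beta_0=\max\Big\{\frac1n,\ 33r\sqrt{\log(1/\omega)}\Big\}.$$
The claim is trivial if $\beta_0\ge1/2$. Otherwise take $\beta\in[\beta_0,1]$ and run Algorithm 1 on the whole horizon. The hypothesis of Lemma 3 holds by the choice of $\beta_0$, and its additive error is at most $n^{-2}$.

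Conditioning on the index gives $P_{h,i}\preceq_{e^\beta,\,1/n}P_{g,i}$ for the trajectory laws in each environment $i$. Their total variation distance is therefore at most $1-e^{-\beta}+1/n\le2\beta$. Thus
$$\max_i|J_i(h)-J_i(g)|\le2\beta .$$

We now count the possible outputs $g$. By Lemma 1, a call on block $I$ chooses from a cover whose log-size is at most
$$Cn\,\frac{\mathrm{Rad}_n(\mathcal H)^2}{\alpha(I,\beta)^2}\,\ell^2\le C\,\frac{nr^2\ell^3}{\beta^2}\cdot\frac{|I|}{T}.$$
Each cover is determined by earlier outputs, so these log-sizes add. At each of the $O(\ell)$ recursion depths, the block lengths sum to $T'$. Hence the vectors $(J_i(h))_{i\le n}$ have a $2\beta$-cover in the maximum norm of log-size at most $Cnr^2\ell^4/\beta^2$.

Dudley's entropy integral now bounds their Rademacher average by
$$C\beta_0+\frac C{\sqrt n}\int_{\beta_0}^1\frac{\sqrt n\,r\ell^2}{\beta}\,d\beta\le C\ell^3r+\frac Cn .$$
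Symmetrization gives the statement about $\mathrm{Gap}_n$. ∎

**Remark 1.** If $\mathrm{Rad}_n(\mathcal H)\le\Gamma/\sqrt n$, as for norm-bounded networks (Golowich, Rakhlin & Shamir, 2018), the leading term is $\ell^3(\Gamma/\sigma)\sqrt{T/n}$. The dynamics may be discontinuous or chaotic, and the number of parameters does not appear.

Next we describe the effect of one distractor. In the rest of this section, $\mathbb E_h$ refers to running $h$ in the clean environment.

**Lemma 4 (Effect of a distractor).** *Under Assumption 1, put $d_t=D_h(f,x_t)/\sigma$ and $S=\sum_t(d_tz_t-d_t^2/2)$. Then $J_f(h)=\mathbb E_h[Re^S]$, and for $s\ge0$,*
$$\mathbb E_he^S=1,\qquad\mathbb E_he^{2S}\le e^{\eta^2},\qquad\mathbb E_h\big[e^S\mathbf 1\{S>\eta^2/2+\eta s\}\big]\le e^{-s^2/2}.$$
*Moreover, $|J_f(h)-J_0(h)|\le\frac12\big(\mathbb E_h\sum_td_t^2\big)^{1/2}\le\eta/2$.*

*Proof.* The variable $e^S$ is the likelihood ratio of the distracted law to the clean law, and $\sum_td_t^2\le\eta^2$. Also, $e^{2S}$ is $e^{\sum_td_t^2}$ times the likelihood ratio for the shift $2d_t$. This gives both moment statements.

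Under the distracted law, $S=\sum_t(d_tz_t'+d_t^2/2)$ with independent standard Gaussians $z_t'$. The Chernoff bound gives the tail estimate. The last claim is Pinsker's inequality, since the KL divergence is $\mathbb E_h[-S]=\frac12\mathbb E_h\sum_td_t^2$. ∎

**Corollary 1 (Clean training, distracted testing).** *Train on $n$ independent clean environments, and test on a fresh one with any distractor satisfying Assumption 1. With probability at least $1-\delta$, for every $h$, the average training value and the expected test value differ by at most*
$$\frac{\sqrt T}{\sigma}\Big(\frac{L\varrho}2+C\ell^3\,\mathrm{Rad}_n(\mathcal H_0)\Big)+C\sqrt{\frac{\log(2/\delta)}n}.$$

*Proof.* Combine Theorem 1, McDiarmid's inequality, and the last part of Lemma 4. ∎

This is a closed-loop counterpart of Theorem 4 of Lyu et al. (2024), for unchanged dynamics.

From now on there is one clean environment, and the training environments are given by independent distractors $f_1,\dots,f_n$ from the test distribution. Lemma 4 gives $\mathrm{Gap}_n\le\bar\eta$, while Theorem 1 gives a bound that decays with $n$. The next theorem shows that the two gains multiply.

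**Theorem 2 (Invariance multiplies capacity).** *Under Assumption 1,*
$$\mathrm{Gap}_n\le C\ell^4\Big[\frac{\sqrt T}{\sigma}\big(\mathrm{Rad}_n(\mathcal D)+\bar\eta\,\mathrm{Rad}_n(\mathcal H_0)\big)+\frac{\bar\eta}n\Big].$$

*Proof.* Regard the pair $(f,x_t)$ as the observation. For $\eta\ge1$, apply Theorem 1 to the functions $h(x)+D_h(f,x)$.

For $\eta<1$ we amplify the distractor. Let $\psi_{f,h}(\lambda)$ be the value of the policy $h(x)+(\lambda/\eta)D_h(f,x)$. Then $\psi_{f,h}(0)=J_0(h)$ and $\psi_{f,h}(\eta)=J_f(h)$. For fixed $\lambda\in[-1,1]$ these policies are bounded by $b+\sigma$. By Theorem 1, their gap in either direction is at most
$$G:=C\ell^3\frac{\sqrt T}\sigma\Big(\mathrm{Rad}_n(\mathcal H_0)+\frac{\mathrm{Rad}_n(\mathcal D)}\eta\Big)+\frac Cn .$$

Put $u_t=d_t/\eta$, so that $\sum_tu_t^2\le1$. Then
$$\psi_{f,h}(\lambda)=\mathbb E_h\Big[R\exp\sum_t\big(\lambda u_tz_t-\lambda^2u_t^2/2\big)\Big].$$
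This formula defines an entire function with $|\psi_{f,h}(\lambda)|\le e^{(\operatorname{Im}\lambda)^2/2}$. By Cauchy's estimate on $|\lambda|=2$, its $j$th Taylor coefficient is at most $e^22^{-j}$ in modulus. Its Taylor polynomial of degree $k=\lceil\log_2n\rceil$ therefore has error at most $e^2|\lambda|/n$ on $[-1,1]$.

Bernstein's inequality states that $|p'(\lambda)|\le k\|p\|_\infty/\sqrt{1-\lambda^2}$ on $(-1,1)$ for polynomials of degree at most $k$. It implies $|p(\eta)-p(0)|\le2k\eta\|p\|_\infty$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\zeta$ on $[-1,1]$, of total variation at most $2k\eta$, with $p(\eta)-p(0)=\int p\,d\zeta$ for all such $p$. This measure does not depend on $f$ or $h$. Consequently,
$$\Big|J_f(h)-J_0(h)-\int\psi_{f,h}\,d\zeta\Big|\le\frac{e^2(1+2k)\eta}n .$$
The term $J_0(h)$ cancels in the gap. Moving the supremum inside the integral gives $\mathrm{Gap}_n\le2k\eta G+Ck\eta/n$, as required. ∎

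Our last upper bound allows the behavior on clean images to be arbitrarily complex.

**Theorem 3 (Invariance replaces capacity).** *Under Assumption 1, let*
$$\theta=\frac T\sigma\,\mathrm{Rad}_n^\circ(\mathcal D)+\eta\sqrt{\frac Tn}.$$
*For every $s\in[0,\infty]$,*
$$\mathrm{Gap}_n\le2e^{-s^2/2}+C\ell^3\,V\theta,\qquad V=\min\big\{e^{\eta^2/2},\ e^{\eta^2/4+\eta s/2}\big\}.$$

*Proof.* Put $A=\sqrt{2\log(2nT)}$. If $\eta>A$, then $V\theta\ge1$. If $25A\theta>\bar\eta$, the claim follows from $\mathrm{Gap}_n\le\bar\eta$. We exclude both cases.

*Step 1: truncation.* Symmetrize the functions $f\mapsto J_f(h)-J_0(h)$ and fix $f_1,\dots,f_n$. Let $S_i$ be the variable of Lemma 4 for $f_i$, and put
$$K=e^{\eta^2/2+\eta s},\qquad Y_i=\min\{e^{S_i},K\},\qquad Z=\frac1n\sum_i\varepsilon_i(Y_i-1).$$
By Lemma 4, $J_{f_i}(h)-J_0(h)$ is within $e^{-s^2/2}$ of $\mathbb E_h[R(Y_i-1)]$. It thus suffices to prove
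$$\mathbb E_\varepsilon\sup_h\mathbb E_h|Z|\le C\ell^3V\theta .$$

Write $\|v\|^2=\frac1n\sum_iv_i^2$. Lemma 4 gives
$$\mathbb E_h\|Y\|^2\le V^2,\qquad\mathbb E_h\|Y-1\|^2\le2\bar\eta^2V^2.\tag{2}$$
For the second inequality, use the bound $e^{\eta^2}-1\le2\eta^2$ when $\eta\le1$, and the bound $V^2+1$ otherwise. The event $\max_t|z_t|>A$ has probability at most $1/n$. By Cauchy–Schwarz and (2), it contributes at most $2V\theta$ to $\mathbb E_h|Z|$.

*Step 2: nets for a fixed path.* Fix $\mathbf x=(x_1,\dots,x_T)$. Let $\mathcal S(\mathbf x)$ be the set of vectors $(S_i)_{i\le n}$ obtained from all $h\in\mathcal H$ and all $z\in[-A,A]^T$. View them as functions on $\{1,\dots,n\}$.

Put $a=\eta/\sqrt T\le A$ and $r^\circ=\mathrm{Rad}_n^\circ(\mathcal D)/\sigma$. Each term $z_td_t$ contributes at most $A(2r^\circ+a/\sqrt n)$ to the Rademacher complexity, as one sees by centering at a fixed $h$. Each term $d_t^2/2$ contributes at most $ar^\circ$, by the Ledoux–Talagrand contraction inequality. Hence $\mathrm{Rad}_n(\mathcal S(\mathbf x))\le3A\theta$. All coordinates are at most $2A\theta\sqrt n$ in absolute value.

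Let $\alpha_j=25A\theta\,2^j$, and let $j_*\le\log_2n$ be the last index with $\alpha_j\le\bar\eta$. Apply Lemma 1 with the uniform measure and $\delta=1/(2n)$. For $0\le j\le j_*$ it gives $\alpha_j$-nets $\mathcal N_j$ of $\mathcal S(\mathbf x)$ in the maximum norm, with
$$\log|\mathcal N_j|\le Cn(A\theta\ell/\alpha_j)^2 .$$

*Step 3: chaining.* Let $F(S)_i=\min\{e^{S_i},K\}-1$. Define the difference sets $\mathcal L_j=F(\mathcal N_j)-F(\mathcal N_{j+1})$ for $j<j_*$, and let $\mathcal L_{j_*}=F(\mathcal N_{j_*})$. Let $W=W(\mathbf x,\varepsilon)$ be the least nonnegative number such that, for all $j$ and all $v\in\mathcal L_j$,
$$\Big|\frac1n\sum_i\varepsilon_iv_i\Big|\le\|v\|\sqrt{\frac{2\big(\log|\mathcal L_j|+\log(j_*+1)+W\big)}n}.$$
Hoeffding's inequality gives $\Pr_\varepsilon(W>u)\le2e^{-u}$. Thus $\mathbb E_\varepsilon e^{W/2}\le3$ for every $\mathbf x$.

Let $S^j\in\mathcal N_j$ approximate $S\in\mathcal S(\mathbf x)$. Since $\alpha_j\le1$, we have $|F(S^j)_i-F(S)_i|\le2\alpha_jY_i$. Therefore
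$$\|F(S)-F(S^0)\|\le2\alpha_0\|Y\|,\qquad\|F(S^j)-F(S^{j+1})\|\le6\alpha_j\|Y\|,$$
and $\|F(S^{j_*})\|\le\|Y-1\|+2\bar\eta\|Y\|$. Summing along the chain, and using $\alpha_{j_*}>\bar\eta/2$, we find that on the event $\max_t|z_t|\le A$,
$$|Z|\le C\Big(\|Y\|+\frac{\|Y-1\|}{\bar\eta}\Big)\Big(A\theta\ell^2+\bar\eta\sqrt{\frac{\ell+W}n}\Big).$$
By (2) and Cauchy–Schwarz,
$$\mathbb E_h|Z|\le CV\Big(A\theta\ell^2+\bar\eta\sqrt{\frac{\ell+\mathbb E_hW}n}\Big).\tag{3}$$

*Step 4: removing the policy.* Let $Q$ be the clean trajectory law when the actions are independent, with density proportional to the pointwise supremum of the $N(u,\sigma^2)$ densities over $|u|\le b$. This supremum has integral at most $1+b/\sigma$. So the trajectory law of every $h$ is at most $(1+b/\sigma)^TQ$. Jensen's inequality gives
$$\sup_h\mathbb E_hW\le2T\ell+2\log\mathbb E_Qe^{W/2}.$$
The expectation of the right side over $\varepsilon$ is at most $2T\ell+2\log3$. Substituting into (3), and using $\bar\eta\sqrt{T/n}\le\theta$, completes the proof. ∎

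## 6. Support from Lower Bounds

We now ask whether the assumptions are reasonable (Section 6.1) and whether the bounds are attained (Section 6.2).

### 6.1 The scope of the assumptions

Gaussian action noise may come from the policy or from the actuators. Clipping and $\tanh$ squashing can be absorbed into the environment. An action with $d$ coordinates and noise $N(0,\sigma^2I)$ is $d$ consecutive scalar actions, so all results apply with $dT$ in place of $T$. Observations may contain the entire history, which covers frame stacks and recurrent policies.

To state the worst-case gap, call a visual RL problem a *$(\kappa,\eta)$-problem* if $|h|\le\kappa\sigma/\sqrt T$ on clean observations, and
$$\mathrm{Rad}_n(\mathcal H_0)\le\frac{\kappa\sigma}{\sqrt{nT}},\qquad|D_h|\le\frac{\eta\sigma}{\sqrt T},\qquad\mathrm{Rad}_n(\mathcal D)\le\frac{\eta\sigma}{\sqrt{nT}} .$$
For example, take a frozen encoder of any dimension, with clean features of norm at most $B$ and representation distance at most $\varrho$. Linear heads of norm at most $L$ give a $(\kappa,\eta)$-problem with $\kappa=\sqrt TLB/\sigma$.

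Let $\mathrm{Gap}^*$ be the supremum of $\mathrm{Gap}_n$ over all $(\kappa,\eta)$-problems of horizon $T$.

### 6.2 Are the bounds attained?

We use two elementary facts. First, a standard Gaussian $z$ satisfies
$$q(u):=\Pr(0\le z\le u)\ge\tfrac13\min\{1,u\}.$$
Second, let $X$ be a sum of $n$ independent symmetric variables in $\{0,\pm1\}$, each nonzero with probability $1/N$, where $N\le n$. Then $\mathbb EX^2=n/N$ and $\mathbb EX^4\le4(n/N)^2$, so Hölder's inequality gives
$$\mathbb E|X|\ge\tfrac12\sqrt{n/N}.\tag{4}$$

**Lemma 5 (Memorizing distractors).** *Let $1\le M\le n$ and $0<\gamma\le\sigma/\sqrt T$. There is a problem with $\mathcal H_0=\{0\}$ and $|D_h|=\gamma$, in which $\mathrm{Rad}_n(\mathcal H)$ and $\mathrm{Rad}_n(\mathcal D)$ are at most $\gamma\sqrt{M/n}$, and*
$$\mathrm{Gap}_n\ge\frac16\cdot\frac{\sqrt T}\sigma\cdot\gamma\sqrt{\frac Mn}.$$

*Proof.* Let $R=\mathbf 1\{\sum_ta_t>0\}$. A distractor is a uniform pair $(m,s)\in[M]\times\{\pm1\}$. For $w\in\{\pm1\}^M$, the policy $h_w$ outputs $0$ on the clean observation and $\gamma sw_m$ under the distractor. The complexity bounds follow from Cauchy–Schwarz.

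The value is $\frac12+q(\sqrt T\gamma/\sigma)\,sw_m$, whose mean is $\frac12$. Choose $w_m$ to be the sign of the sum of the training signs of type $m$, and apply (4). ∎

Thus the factor $\sqrt T/\sigma$ in Theorem 1 and the first term of Theorem 2 are necessary. In the next construction, all policies respond to distractors in the same way. They overfit only through their behavior on clean features. Its second phase uses binary search with thresholds, in the spirit of Joshi et al. (2025).

**Lemma 6 (Overfitting through the state).** *Let $0<\xi\le1/6$ and $T\ge8\xi^{-2}\log(2n)$. Let $M,k$ be positive integers with*
$$Mk\le n,\qquad k\le\xi T,\qquad\kappa^2\ge64\,\xi^{-1}Mk\log(4k).$$
*Suppose that $M=1$ or $(1-3\xi)\eta\ge1+\sqrt{2\log(4M)}$. Then some $(\kappa,\eta)$-problem with $|\mathcal D|=1$ has*
$$\mathrm{Gap}_n\ge\frac1{24}\min\{1,\eta\sqrt{\xi/2}\}\sqrt{\frac{Mk}n}.$$

*Proof.* The clean observation is the list of past actions. A distractor is a uniform triple $(m,j,s)\in[M]\times[k]\times\{\pm1\}$, which is appended to the observation. Policies are indexed by $w=(w_1,\dots,w_M)$ with $w_m\in\{\pm1\}^k$.

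An episode has three phases. Phase 2 consists of $k$ groups of $G=\lfloor\xi T/k\rfloor$ steps. Phase 3 has $\lfloor\xi T\rfloor$ steps. Phase 1 has the remaining $T_1\ge(1-2\xi)T$ steps.

*Phase 1: the distractor leaks its type.* Choose $c_1,\dots,c_M\in\{\pm1\}^{T_1}$ with pairwise inner products at most $\xi T_1$. Random vectors work with positive probability, since $M^2e^{-\xi^2T_1/2}<1$. The clean output is $0$, and the deviation at time $t$ is $\eta\sigma c_{m,t}/\sqrt T$.

Let $\hat m$ maximize the score $\sum_{t\le T_1}c_{m',t}a_t/(\sigma\sqrt{T_1})$ over $m'$. Each score is Gaussian with variance one. The correct score has mean $\eta_1=\eta\sqrt{T_1/T}$, and the others have mean at most $\xi\eta_1$. Also $(1-\xi)\eta_1\ge(1-3\xi)\eta$. The correct score falls below $\eta_1-1$ with probability at most $1/4$. Some other score reaches that level with probability at most $1/4$. Hence $p(m'|m):=\Pr(\hat m=m')$ satisfies $p(m|m)\ge1/2$, and it does not depend on $w$.

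*Phase 2: the policy writes $k$ bits.* The deviation is zero. Let $y_r$ be the sign of the sum of the actions in group $r$, and put $\gamma=\sigma\sqrt{2\log(4k)/G}$. In group $r$, the policy outputs $\gamma$ if
$$w_{\hat m}\ge(y_1,\dots,y_{r-1},+1,-1,\dots,-1)$$
in lexicographic order, and $-\gamma$ otherwise. If the earlier bits agree with $w_{\hat m}$, this output is $\gamma w_{\hat m,r}$, so $y_r$ is wrong with probability at most $1/(4k)$. Thus $y=w_{\hat m}$ with probability at least $3/4$. The conditional mean of $y_j$ given $\hat m$ is a function $u_j(w_{\hat m})$ with $u_j(w_{\hat m})\,w_{\hat m,j}\ge1/2$.

*Phase 3: one bit is rewarded.* The clean output is $0$, and the deviation is $\eta\sigma sy_j/\sqrt T$. The return is the indicator that the actions of this phase have a positive sum.

*Complexity.* The deviation does not depend on $w$, so $\mathrm{Rad}_n(\mathcal D)=0$. For each value of $\hat m$, the clean outputs in Phase 2 are thresholds on an ordered set. Doob's maximal inequality and Cauchy–Schwarz give $\mathrm{Rad}_n(\mathcal H_0)\le4\gamma\sqrt{M/n}$. Since $G\ge\xi T/(2k)$, the condition on $\kappa$ gives $4\gamma\sqrt M\le\kappa\sigma/\sqrt T$. So this is a $(\kappa,\eta)$-problem.

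*Gap.* Put $q_0=q\big(\eta\sqrt{\lfloor\xi T\rfloor/T}\big)\ge\frac13\min\{1,\eta\sqrt{\xi/2}\}$. Then
$$J_{(m,j,s)}(h_w)=\frac12+q_0\,s\sum_{m'}p(m'|m)\,u_j(w_{m'}).$$
Its mean over distractors is $\frac12$.

Let $X_{mj}$ be the sum of the signs of the training distractors with indices $(m,j)$. Choose $w_{m,j}=\operatorname{sign}X_{mj}$, with $\operatorname{sign}0=1$. Given all the indices, $X_{mj}$ is centered and independent of $w_{m'}$ for $m'\ne m$. Those terms vanish in expectation, and (4) gives
$$\mathrm{Gap}_n\ge\frac{q_0}{4n}\sum_{m,j}\mathbb E|X_{mj}|\ge\frac{q_0}8\sqrt{\frac{Mk}n}.\qquad∎$$

In both constructions every policy has test value $\frac12$. The gap is therefore incurred by any maximizer of the training value. Combining the bounds gives the worst-case gap.

**Theorem 4 (The worst-case gap).** *Let $T\ge288\log(2n)$ and $0<\eta\le1+\kappa$. Define*
$$\Psi_c=\bar\eta\,\min\left\{1,\ \sqrt{\frac{\min\{1+\kappa^2,\ Te^{c\eta^2}\}}n}\right\}.$$
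*Then*
$$\frac{\Psi_{1/32}}{C\sqrt{\log(4n)}}\ \le\ \mathrm{Gap}^*\ \le\ C\log^4\big(nT(2+\kappa)\big)\,\Psi_2 .$$

*Proof.* For the upper bound, take $b=\sigma(\kappa+\eta)/\sqrt T$. Lemma 4 bounds the gap by $\bar\eta$. Theorem 2 bounds it by $C\ell^4\bar\eta(1+\kappa)/\sqrt n$. In Theorem 3 we have $\theta\le2\eta\sqrt{T/n}$. Taking $s=\infty$ and using $\eta\le\bar\eta e^{\eta^2/2}$ gives the bound $C\ell^3\bar\eta\sqrt{Te^{2\eta^2}/n}$. The minimum of these three bounds is as claimed.

For the lower bound, put
$$N=\min\Big\{n,\ \frac{\kappa^2}{384\log(4n)},\ Te^{\eta^2/32}\Big\}.$$
If $N<1$, then $1+\kappa^2\le C\log(4n)$, and Lemma 5 with $M=1$ and $\gamma=\bar\eta\sigma/\sqrt T$ suffices. Otherwise take $\xi=1/6$ and
$$k=\lfloor\min\{N,T/6\}\rfloor,\qquad M_\eta=\max\{1,\lfloor e^{\eta^2/32}/4\rfloor\},\qquad M=\min\{\lfloor N/k\rfloor,M_\eta\}.$$
Then $Mk\le N$. If $M\ge2$, then $\eta/4\ge\sqrt{2\log(4M)}\ge1$. So Lemma 6 applies.

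If $k=\lfloor N\rfloor$ or $M=\lfloor N/k\rfloor$, then $Mk\ge N/2$. In the remaining case, $k\ge T/12$ and $M\ge e^{\eta^2/32}/8$, so $Mk\ge N/96$. Hence $\mathrm{Gap}^*\ge\bar\eta\sqrt{N/n}/C$, which implies the claim. ∎

The constant in the exponent can be found exactly at the point where generalization breaks down.

**Corollary 2 (Critical representation distance).** *Let $n\to\infty$ with $T/\log n\to\infty$, $T=n^{o(1)}$ and $n\le\kappa\le n^{O(1)}$. Fix $c>0$ and let*
$$\varrho=c\,\frac\sigma L\sqrt{\frac{2\log n}T}.$$
*If $c<1$, then $\mathrm{Gap}^*\to0$. If $c>1$, then $\liminf\mathrm{Gap}^*\ge1/24$.*

*Proof.* Here $\eta=c\sqrt{2\log n}$. For $c<1$, apply Theorem 3 with $s=(\log n)^{1/4}$. Then $V\le n^{c^2/2+o(1)}$ and $\ell^3\theta\le n^{-1/2+o(1)}$, so the bound tends to zero.

For $c>1$, choose $\xi\le1/6$ with $(1-3\xi)c>1$. For large $n$, Lemma 6 applies with $M=n$ and $k=1$. ∎

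## 7. Discussions

**Is a small representation distance necessary?** Lyu et al. (2024) suggest that it is. When training includes random distractors, the answer depends on capacity. If $\kappa^2$ is well below $n$, Theorem 4 gives a small gap even when the deviations are as large as the clean outputs. If the capacity is large, Corollary 2 shows that a small distance is both necessary and sufficient in the worst case, and it specifies how small.

**What should be measured?** The experiments of Lyu et al. replay clean trajectories with distractors added and record the policy deviation. Lemma 4 justifies this procedure for Gaussian policies. The mean squared deviation along replayed trajectories bounds the change in closed-loop value, whatever the dynamics.

**Does contraction need Gaussian actions?** Theorem 1 uses Gaussianity only in Lemma 2. There we need that, for $\alpha$-close outputs, each log-likelihood increment has conditional mean at most $\alpha^2/(2\sigma^2)$ and is sub-Gaussian with variance proxy $\alpha^2/\sigma^2$.

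For a softmax over $K$ actions with $\alpha$-close logits, the increment lies in an interval of length $2\alpha$. Hoeffding's lemma gives both properties with $\sigma=1$. In Algorithm 1, regard the logits as functions on $\mathcal X\times[K]$, draw the second coordinate uniformly, and divide $\delta$ by $K$. Theorem 1 then holds with $\sigma=1$ and with $\ell+\log K$ in place of $\ell$.

## 8. Conclusions and Limitations

For Gaussian policies, passing from supervised learning to arbitrary closed-loop dynamics multiplies the Rademacher complexity by at most $\sqrt T/\sigma$, up to logarithms, and this factor is attained. Under distractors, the representation distance scales the gap and limits how much of the network's capacity can be used for overfitting.

The results have four limitations. (1) They require action noise, and Lemma 5 shows that the dependence on $1/\sigma$ cannot be removed. (2) We have not optimized the logarithms, and the exponents in Theorem 4 differ by a constant. (3) Theorem 4 restricts the complexity of $\mathcal D$. For richer deviation classes Theorems 2 and 3 still hold, but we do not claim that their minimum is always tight. (4) The lower bounds are worst-case constructions, and we have not tested whether trained agents overfit in the manner of Lemma 6.

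## References

Alon, N., Ben-David, S., Cesa-Bianchi, N., & Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *JACM*.

Anthony, M., & Bartlett, P. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Bertrán, M., Martínez, N., Phielipp, M., & Sapiro, G. (2020). Instance-based generalization in reinforcement learning. *NeurIPS*.

Doron-Arad, I., Mehalel, I., & Mossel, E. (2026). Stochastic autoregressive learning. arXiv:2608.07224.

Dwork, C., & Roth, A. (2014). *The Algorithmic Foundations of Differential Privacy*. Now Publishers.

Fathollah Pour, A., & Ashtiani, H. (2022). Benefits of additive noise in composing classes with bounded capacity. arXiv:2206.07199.

Foster, D., & Rakhlin, A. (2019). $\ell_\infty$ vector contraction for Rademacher complexity. arXiv preprint.

Golowich, N., Rakhlin, A., & Shamir, O. (2018). Size-independent sample complexity of neural networks. *COLT*.

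Han, T. S., & Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inf. Theory*.

Hanneke, S., Mehalel, I., & Moran, S. (2026). Sample complexity of autoregressive reasoning: Chain-of-thought vs. end-to-end. arXiv:2604.12013.

Hansen, N., & Wang, X. (2021). Generalization in reinforcement learning by soft data augmentation. *ICRA*.

Joshi, N., et al. (2025). A theory of learning with autoregressive chain of thought. *COLT*.

Kearns, M., Mansour, Y., & Ng, A. (1999). Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*.

Kumar, A., Levine, A., & Feizi, S. (2022). Policy smoothing for provably robust reinforcement learning. *ICLR*.

Ledoux, M., & Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lyu, J., Wan, L., Li, X., & Lu, Z. (2024). Understanding what affects the generalization gap in visual reinforcement learning: Theory and empirical evidence. *JAIR*. arXiv:2402.02701.

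Majumdar, A., Farid, A., & Sonar, A. (2021). PAC-Bayes control: Learning policies that provably generalize to novel environments. *IJRR*.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *ALT*.

Ng, A., & Jordan, M. (2000). PEGASUS: A policy search method for large MDPs and POMDPs. *UAI*.

Rakhlin, A., Sridharan, K., & Tewari, A. (2015). Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields*.

Slaoui, R. B., et al. (2019). Robust visual domain randomization for reinforcement learning. arXiv:1910.10537.

Srebro, N., Sridharan, K., & Tewari, A. (2010). Smoothness, low noise and fast rates. *NeurIPS*.

Tobin, J., et al. (2017). Domain randomization for transferring deep neural networks from simulation to the real world. *IROS*.

Wang, H., Zheng, S., Xiong, C., & Socher, R. (2019). On the generalization gap in reparameterizable reinforcement learning. *ICML*.

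Wyner, A. (1975). The common information of two dependent random variables. *IEEE Trans. Inf. Theory*.

Yuan, Z., et al. (2022). Pre-trained image encoder for generalizable visual reinforcement learning. *NeurIPS*.
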